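# Sharp oscillation bounds for a viscosity extragradient scheme with strict pseudo-contractions and nonexpansive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vahidi, Latif and Eslamian proved the strong convergence of a scheme that combines an extragradient step, a nonexpansive mapping, a strict pseudo-contraction and a viscosity term. We show that their conclusion cannot be strengthened to a uniform bound on the number of $\varepsilon$-jumps of the iterates. We take a constant step, constant averaging weights and viscosity weights proportional to $(n+n_*)^{-\sigma}$, $0<\sigma\le1$, and scale the orbits into the unit ball. For small fixed $\varepsilon$, the worst-case number of $\varepsilon$-jumps in $N$ steps has the exact order $N^{1-\sigma/2}$. This order is attained in $\mathbb R^9$ by single-valued mappings and an unconstrained monotone Lipschitz variational inequality, all depending on $N$. For $\sigma<1$ and single-valued mappings, we prove that the number of jumps is uniformly bounded above an explicit size. Under the same assumptions we find the exact asymptotic mean-square amplitude of the oscillations, in the worst case over the averaging weights.

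**MSC:** 47H09; 47J25; 65K15

**Keywords:** Ky Fan inequality; extragradient method; strict pseudo-contraction; fluctuation bound; lower bound

## 1 Introduction

In 1976, Korpelevich [1] proposed the extragradient method, which has since been combined with many fixed point iterations. Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $S:C\to C$ is a $\kappa$-strict pseudo-contraction [2], where $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(x-Sx)-(y-Sy)\|^2,\quad\forall x,y\in C.$$
A multivalued mapping is nonexpansive if it is $1$-Lipschitz for the Hausdorff metric.

Let $f:C\times C\to\mathbb R$ vanish on the diagonal, and let $\operatorname{Sol}(f,C)$ be the set of $x\in C$ with $f(x,\cdot)\ge0$. The bifunction $f$ is monotone if $f(x,y)+f(y,x)\le0$ for all $x,y$. It is Lipschitz-type continuous [3] with constants $c_1,c_2$ if
$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in C.$$

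Nadezhkina and Takahashi [4] and Anh [5] combined an extragradient step with a nonexpansive mapping. Vahidi, Latif and Eslamian [6] added a strict pseudo-contraction and allowed multivalued mappings. With constant coefficients, their scheme is
$$\begin{cases}w_n=\arg\min\{\lambda f(x_n,w)+\frac12\|w-x_n\|^2:w\in C\},\\ z_n=\arg\min\{\lambda f(w_n,z)+\frac12\|z-x_n\|^2:z\in C\},\\ y_n=\alpha z_n+\beta u_n+\gamma Sz_n,\qquad u_n\in Tz_n,\\ x_{n+1}=\theta_nh(x_n)+(1-\theta_n)y_n.\end{cases}\tag{1}$$
The following is a special case of their main theorem.

**Theorem 1.1** [6] *Let $f$ be monotone, continuous and Lipschitz-type continuous, with each $f(x,\cdot)$ convex and subdifferentiable. Let $T$ be a nonexpansive mapping of $C$ with nonempty compact values in $C$, let $S$ be a $\kappa$-strict pseudo-contraction, and let $h:C\to C$ be a $k$-contraction. Suppose that $\mathcal F=\operatorname{Fix}T\cap\operatorname{Fix}S\cap\operatorname{Sol}(f,C)\ne\emptyset$, that $Tp=\{p\}$ on $\mathcal F$, and that*

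(i) *$\theta_n\in(0,1)$, $\theta_n\to0$ and $\sum\theta_n=\infty$;*

(ii) *$0<2\lambda\max\{c_1,c_2\}<1$;*

(iii) *$\alpha,\beta,\gamma>0$, $\alpha+\beta+\gamma=1$ and $\alpha>\kappa$.*

*Then $\{x_n\}$ converges strongly to a point of $\mathcal F$.*

We ask how far this conclusion can be made quantitative. Effective rates of convergence do not exist even for Halpern's iteration [7]. The usual substitute is a rate of metastability, and such rates are known for Halpern and viscosity iterations of nonexpansive mappings [8, 9]. A bound on the number of jumps is stronger [10]. Bounds of this kind hold for ergodic averages of linear nonexpansive operators in Hilbert space [11, 12], which are Halpern iterates.

For the extragradient method alone, suitably anchored versions converge strongly with fast residual decay [13]. On the other hand, Gorbunov, Loizou and Gidel [14] showed that the extragradient operator of a monotone Lipschitz mapping need not be cocoercive. That one-step observation is the closest earlier result to ours that we know.

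Fix $\lambda>0$, $\ell\in(0,1)$, $k,\kappa\in[0,1)$, weights as in (iii), and
$$\theta_n=\theta_*(n+n_*)^{-\sigma}\in(0,1),\qquad n_*>0,\quad0<\sigma\le1.\tag{2}$$

**Definition 1.2** A *normalized orbit* is a sequence generated by (1) with single-valued $T$, from data as in Theorem 1.1, where (ii) is replaced by
$$2\lambda c_1\le\ell^2,\qquad2\lambda c_2\le1,\tag{3}$$
and where
$$0\in\mathcal F,\qquad\|x_0\|\le1,\qquad\|h(0)\|\le1-k.\tag{4}$$
It is *unconstrained* if $C=H$ and $f(x,y)=\langle Fx,y-x\rangle$, with $F$ monotone and $L$-Lipschitz and $\lambda L\le\ell$.

Condition (4) can be arranged by translation and scaling. Condition (ii) implies (3) with $\ell=\sqrt{2\lambda c_1}$. The bifunction of an unconstrained orbit satisfies (3) with $c_1=\lambda L^2/2$ and $c_2=1/(2\lambda)$. It also satisfies (ii) with $c_1=c_2=L/2$, so Theorem 1.1 covers it.

**Definition 1.3** A sequence makes $j$ *$\varepsilon$-jumps* up to time $N$ if there are indices $m_1<m_1'\le m_2<\dots\le m_j<m_j'\le N$ with $\|x_{m_i'}-x_{m_i}\|\ge\varepsilon$ for all $i$. Let $\mathcal N_\varepsilon(N)$ be the largest such $j$ over all normalized orbits.

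Let $I(N,\tau)$ be the set of integers in $[(1-\tau)N,N]$. Let $\mathcal D(N,\tau)$ be the supremum, over normalized orbits, of the root mean square distance of the points $x_n$, $n\in I(N,\tau)$, from their mean.

Put
$$b=\beta+\frac\gamma{1-\kappa}\in(0,1),\qquad\rho=\tanh\frac{\operatorname{artanh}\ell+\operatorname{artanh}((2b-1)\ell)}2.\tag{5}$$
Then $0<\rho<\ell$, and $\rho\to\ell$ as $b\to1$. In this paper we prove that, for $\sigma<1$,
$$\mathcal N_\varepsilon(N)\asymp N^{1-\sigma/2}\ \text{ if }\varepsilon<\rho,\qquad\sup_N\mathcal N_\varepsilon(N)<\infty\ \text{ if }\varepsilon>\frac\ell{\sqrt{1-\ell^2}}.$$
For $\sigma=1$, the order is $\sqrt N$ for all sufficiently small $\varepsilon$.

For $\sigma<1$ we obtain two more results. The asymptotic value of $\mathcal D$, in the worst case over $\alpha,\beta,\gamma$, is exactly $\ell/2$. Moreover, orbits can follow any prescribed continuous curve on a hemisphere of diameter $\rho$. These oscillations come from the combination of steps in (1): for $\sigma<1$ they disappear if either the extragradient step or the fixed point step is omitted (Remark 3.2). Finally, if $T$ may be two-valued, the order $N^{1-\sigma/2}$ persists for every $\varepsilon<2$.

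Our examples prescribe an orbit and then recover a mapping by Kirszbraun's theorem, a device used by Genel and Lindenstrauss [15]. There is no such extension theorem for monotone Lipschitz operators [16], so we construct $F$ explicitly.

## 2 Preliminaries

We write $\mu_n=(1-k)\theta_n$. The letters $K$ and $c$ denote positive constants that do not depend on $N$ or $n$.

**Lemma 2.1** [17] *A Lipschitz mapping from a subset of $H$ into $H$ extends to $H$ with the same Lipschitz constant.*

**Lemma 2.2** [18] *Let $f$ be monotone, continuous and convex in its second variable. For each $p\in H$ there is a unique $Jp\in C$ such that $\lambda f(Jp,y)+\langle y-Jp,Jp-p\rangle\ge0$ for all $y\in C$. The mapping $J$ is nonexpansive, and $\operatorname{Fix}J=\operatorname{Sol}(f,C)$.*

**Lemma 2.3** *If $T$ is single-valued, then $Q=\alpha I+\beta T+\gamma S$ equals $(1-b)I+bT_0$ with $T_0:C\to H$ nonexpansive. If $C=H$, every nonexpansive $T_0$ arises in this way, with $T=T_0$ and $S=(T_0-\kappa I)/(1-\kappa)$.*

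*Proof* If $y=(1-b)z+bv$, then
$$\|y\|^2+\frac{1-b}b\|z-y\|^2=(1-b)\|z\|^2+b\|v\|^2.\tag{6}$$
This identity, with $1-\kappa$ in place of $b$, gives the well-known fact that $S$ is a $\kappa$-strict pseudo-contraction exactly when $S_0=\kappa I+(1-\kappa)S$ is nonexpansive. Take $T_0=b^{-1}(\beta T+\gamma S_0/(1-\kappa))$. □

We call $(x,w,z)\in C^3$ an *$\ell$-triple* if
$$\|z-y\|^2\le\|x-y\|^2+2\lambda f(w,y)-(1-\ell^2)\|x-w\|^2,\quad\forall y\in C.\tag{7}$$
Part (i) of the next lemma is the standard extragradient estimate; compare [5].

**Lemma 2.4** *Assume* (3) *and* (4).

(i) *$(x_n,w_n,z_n)$ is an $\ell$-triple, and $(p,Jp,Jp)$ is a $0$-triple for $p\in C$.*

(ii) *Every $\ell$-triple satisfies $\|z-w\|\le\ell\|x-w\|$ and $\|z\|^2\le\|x\|^2-(1-\ell^2)\|x-w\|^2$.*

(iii) *For an $\ell$-triple and an $\ell'$-triple, with $A=x-w$ and $A'=x'-w'$,*
$$\|z-z'\|^2\le\|x-x'\|^2+\ell^2\|A\|^2+\ell'^2\|A'\|^2-\|A-A'\|^2-2\langle z-w,z'-w'\rangle.\tag{8}$$

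*Proof* We drop the index $n$. The optimality conditions and the Lipschitz-type condition give
$$\langle x-z,y-z\rangle\le\lambda f(w,y)-\lambda f(w,z),$$
$$\langle x-w,z-w\rangle\le\lambda f(w,z)+\lambda c_1\|x-w\|^2+\lambda c_2\|w-z\|^2.$$
Adding these, writing the inner products as squared distances and using (3), we get (7). For $J$, inequality (7) restates the definition.

For (ii), take $y=w$ and $y=0$, and note that $f(w,0)\le-f(0,w)\le0$.

For (iii), put $B=z-w$ and $B'=z'-w'$. With $y=w'$, (7) reads
$$2\langle w-w',B-A\rangle\le2\lambda f(w,w')+\ell^2\|A\|^2-\|B\|^2.$$
Add the symmetric inequality, use monotonicity, and substitute into
$$\|z-z'\|^2-\|x-x'\|^2=2\langle w-w',B-A-B'+A'\rangle+\|B-B'\|^2-\|A-A'\|^2.\qquad\square$$

It follows by induction that $x_n$, $y_n$, $z_n$ and $h(x_n)$ lie in the unit ball for every normalized orbit.

**Lemma 2.5** *Assume* (4), *and put $u=h(0)/(1-k)$. Let $x\in C$, $\|x\|\le1$, $D\ge0$ and $\|y\|^2\le\|x\|^2-D$. Then $x^+=\theta_nh(x)+(1-\theta_n)y$ satisfies*
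$$(1-\theta_n)^2D\le\|x\|^2-\|x^+\|^2+2\mu_n\big(\langle u,x^+\rangle-\|x\|^2\big)+8\theta_n^2.$$

*Proof* Expanding the square gives
$$\|x^+\|^2\le(1-2\theta_n)\|x\|^2-(1-\theta_n)^2D+2\theta_n\langle h(x),y\rangle+4\theta_n^2.$$
Moreover, $\langle h(x),y\rangle\le k\|x\|^2+(1-k)\langle u,x^+\rangle+2\theta_n$. □

The next lemma is a compactness version of the usual convergence proof for the implicit viscosity method [19].

**Lemma 2.6** *Assume* (4). *Let $U:C\to C$ be nonexpansive with $U0=0$, and let $p_n=\theta_nh(p_n)+(1-\theta_n)Up_n$. Then $\|p_n\|\le1$, and the number of $\varepsilon$-jumps of $\{p_n\}$ is bounded in terms of $\varepsilon$ and $k$ only.*

*Proof* The contraction defining $p_n$ preserves the unit ball of $C$, so $\|p_n\|\le1$. Put $v_n=p_n-h(p_n)$. Then $\|v_n\|\le2$ and $(I-U)p_n=-\frac{\theta_n}{1-\theta_n}v_n$. Since $I-U$ is monotone and $\theta_n$ decreases, for $i\le j$ we have
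$$\langle v_j-v_i,p_j-p_i\rangle\ge(1-k)\|p_j-p_i\|^2,\qquad\langle v_i,p_j-p_i\rangle\ge0.\tag{9}$$

Suppose there is no bound. Retain only the endpoints of the jumps and take a diagonal limit of the Gram matrices. This gives bounded infinite sequences in a Hilbert space that satisfy (9) and $\|p_{2i}-p_{2i-1}\|\ge\varepsilon$ for all $i$.

Let $(p_j,v_j)\rightharpoonup(p,v)$ along a subsequence. Then $\langle v_i,p-p_i\rangle\ge0$ for every $i$, and hence
$$(1-k)\|p_j-p_i\|^2\le\langle v_j,p_j-p_i\rangle\le\langle v_j,p-p_i\rangle,\quad i\le j.$$
Passing to the limit in $j$ gives $(1-k)\|p-p_i\|^2\le\langle v,p-p_i\rangle$, so the subsequence converges strongly. The last display then shows that the whole sequence is Cauchy, a contradiction. □

We now construct the operator behind our examples. Let $E=\mathbb R^d$ with $d\ge2$, let $e_0$ be a unit vector, and let $E_0=e_0^\perp$. For $\xi\in E_0$, define the skew operator
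$$\Omega(\xi)Y=\langle\xi,Y\rangle e_0-\langle e_0,Y\rangle\xi.$$
For real $m$ we have $\|mI+\Omega(\xi)\|^2\le m^2+\|\xi\|^2$. For $\|\xi\|<1$, put
$$m(\xi)=\sqrt{1-\|\xi\|^2},\qquad M(\xi)=m(\xi)I+\Omega(\xi).$$

**Lemma 2.7** *Let $\eta',\varrho>0$ and $0<r<1$. There is a monotone Lipschitz mapping $\Phi=(Z,W)$ of $E\times E_0$ into itself with the following properties.*

(a) *$Z(\cdot,\zeta)$ has a Lipschitz constant $L_0<1$ independent of $\zeta$.*

(b) *$\Phi(0,\zeta)=0$ if $\|\zeta\|<1$.*

(c) *For $\|\zeta\|<1$, $Z$ is smooth and $Z(Y,\zeta)=(\bar mI+\chi\Omega(\zeta))Y$. The scalars $\bar m,\chi$ depend only on $\|Y\|$ and $\|\zeta\|$, and $\bar m^2+\chi^2\|\zeta\|^2\le1$. For $\zeta=0$, $\bar m$ is constant.*

(d) *$|\bar m-m(\zeta)|+|\chi-1|\le\eta'$ if $\|Y\|\le\varrho$ and $\|\zeta\|\le r$.*

*Proof* First we show that
$$\Phi_0(Y,\xi)=\big(M(\xi)Y,\ \|Y\|^2\xi/m(\xi)\big)$$
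is monotone on $E\times\{\|\xi\|<1\}$. Write $m=m(\xi)$, $m'=m(\xi')$ and $t=1-\langle\xi,\xi'\rangle$, so that $t\ge mm'$. The inner product of $\Phi_0(Y,\xi)-\Phi_0(Y',\xi')$ with $(Y-Y',\xi-\xi')$ equals
$$\frac tm\|Y\|^2+\frac t{m'}\|Y'\|^2-\big\langle((m+m')I+\Omega(\xi-\xi'))Y,Y'\big\rangle.$$
This is nonnegative, because $(m+m')^2+\|\xi-\xi'\|^2=2t+2mm'\le4t^2/(mm')$.

Next we regularize in the second variable. For $\nu>0$, $Y\ne0$ and $\zeta\in E_0$, put $s=\nu\|Y\|^2$. Let $\xi$ be the unique solution of $\xi+s\xi/m(\xi)=\zeta$ in the open unit ball, and set
$$\Phi_\nu(Y,\zeta)=(Z_\nu,W_\nu)=\Phi_0(Y,\xi)=\big(M(\xi)Y,(\zeta-\xi)/\nu\big).$$
Since $\zeta=\xi+\nu W_\nu$, the mapping $\Phi_\nu$ is monotone.

Write $\|\xi\|=\sin\psi$ and $m=\cos\psi$. Then $\sin\psi+s\tan\psi=\|\zeta\|$, and
$$\xi=\frac m{m+s}\zeta,\qquad\frac{\partial\psi}{\partial\|\zeta\|}=\frac{m^2}{m^3+s},\qquad\frac{\partial\psi}{\partial s}=-\frac{m\sin\psi}{m^3+s}.$$
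Both $m/(m+s)$ and $m^2/(m^3+s)$ are at most $1/(2\sqrt s)$. Therefore
$$\|\partial_\zeta Z_\nu\|\le\frac1{2\sqrt\nu},\quad\|\partial_YW_\nu\|\le\frac1{\sqrt\nu},\quad\|\partial_\zeta W_\nu\|\le\frac1\nu,\quad\|\partial_YZ_\nu\|\le1+2s\Big|\frac{\partial\psi}{\partial s}\Big|\le3.$$
The set $\{Y=0\}$ has codimension at least two, so $\Phi_\nu$ extends to a monotone Lipschitz mapping of $E\times E_0$. For $\|\zeta\|<1$, the implicit function theorem shows that $\xi$ is smooth up to $s=0$, where $\xi=\zeta$.

Finally, we average over $\nu$. Put
$$\Phi=\frac1{j+2\pi}\int_{\nu_0e^{-j}}^{\nu_0}\Phi_\nu\,\frac{d\nu}\nu.$$
For fixed $(Y,\zeta)$ with $Y\neq0$, the angle $\psi\in[0,\pi/2)$ is monotone in $s$. Hence $\int2s|\partial_s\psi|\,d\nu/\nu\le\pi$, which gives (a) with $L_0=(j+\pi)/(j+2\pi)$. Properties (b) and (c) follow from the formulas above. Property (d) holds when $j$ is large and $\nu_0$ is small. □

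## 3 Main results

We begin with the upper bounds, which hold for all the constraint sets and bifunctions of Definition 1.2.

**Theorem 3.1** *Fix the parameters as in Section 1.*

(i) *If $0<\sigma\le1$, then $\mathcal N_\varepsilon(N)\le K\varepsilon^{-1}N^{1-\sigma/2}$.*

(ii) *If $\sigma<1$ and $\varepsilon>\ell/\sqrt{1-\ell^2}$, then $\sup_N\mathcal N_\varepsilon(N)<\infty$.*

(iii) *If $\sigma<1$ and $0<\tau\le1/2$, then $\limsup_N\mathcal D(N,\tau)^2\le\ell^2/4+K\tau$, with $K$ independent of $\tau$.*

*Proof* Put $A_n=x_n-w_n$. All estimates below are uniform over normalized orbits.

(i) Lemma 2.4(ii) and (6) give $\|y_n\|^2\le\|x_n\|^2-c\|y_n-x_n\|^2$. Also $\|x_{n+1}\|^2\le\theta_n+\|y_n\|^2$ and $\|x_{n+1}-y_n\|\le2\theta_n$. Consequently,
$$\sum_{m\le n<2m}\|x_{n+1}-x_n\|^2\le Km^{1-\sigma}.$$
By the Cauchy-Schwarz inequality, this part of the orbit has length at most $Km^{1-\sigma/2}$. Summing over dyadic $m$ proves (i).

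(ii) Let $p_n$ be as in Lemma 2.6 with $U=QJ$. Fix $N$, and put $p=p_N$ and $A'=p-Jp$. Lemma 2.5 with $x=x^+=p$ gives $\|A'\|^2\le\mu_N/2+O(\mu_N^2)$, since $\langle u,p\rangle-\|p\|^2\le1/4$. By (8),
$$\|z_n-Jp\|^2-\|x_n-p\|^2\le\ell^2\|A_n\|^2-\|A_n-A'\|^2\le\frac{\ell^2}{1-\ell^2}\|A'\|^2.$$
For $N-N^{(1+\sigma)/2}\le n<N$ we have $\theta_n=(1+o(1))\theta_N$. Hence
$$\|x_{n+1}-p\|\le k\theta_N\|x_n-p\|+(1-\theta_N)\|z_n-Jp\|+o(\mu_N),$$
and so
$$\|x_{n+1}-p\|^2\le(1-\mu_N)^2\|x_n-p\|^2+\frac{\ell^2\mu_N}{2(1-\ell^2)}+o(\mu_N).$$
Since $\mu_NN^{(1+\sigma)/2}\to\infty$, iteration gives
$$\|x_N-p_N\|\le\frac\ell{2\sqrt{1-\ell^2}}+o(1).$$
Thus there are $N_0$ and $\varepsilon'>0$, independent of the orbit, such that every $\varepsilon$-jump of $\{x_n\}$ after time $N_0$ is an $\varepsilon'$-jump of $\{p_n\}$. Lemma 2.6 completes the proof of (ii).

(iii) Let $\mathbb E$ denote the average over $I=I(N,\tau)$, and put
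$$v^2=\mathbb E\|x_n-\mathbb Ex_n\|^2=\tfrac12\mathbb E_n\mathbb E_m\|x_n-x_m\|^2.$$
On $I$ we have $\theta_n=(1+O(\tau))\theta_N$, and $1/|I|=o(\mu_N)$. Write $\mathcal E$ for any error of size $\mu_N(O(\tau)+o(1))$.

We average Lemma 2.5 with $D=(1-\ell^2)\|A_n\|^2$. Since $\mathbb E\|x_n\|^2=\|\mathbb Ex_n\|^2+v^2$, we obtain
$$(1-\ell^2)\,\mathbb E\|A_n\|^2\le2\mu_N\big(\tfrac14-v^2\big)+\mathcal E.\tag{10}$$

Now average (8) over all pairs in $I$. The last term has average $-2\|\mathbb E(z_n-w_n)\|^2\le0$. Hence the variance of $\{z_n\}_{n\in I}$ is at most $v^2+\ell^2\mathbb E\|A_n\|^2$. The same bound holds for $\{y_n\}$, because $Q$ is nonexpansive.

The variance of $\{h(x_n)\}$ is at most $k^2v^2$, and that of $\{x_{n+1}\}$ is $v^2+O(1/|I|)$. The triangle inequality for standard deviations now gives
$$v^2\le(1-\mu_N)^2\big(v^2+\ell^2\mathbb E\|A_n\|^2\big)+\mathcal E.$$
Thus $2\mu_Nv^2\le\ell^2\mathbb E\|A_n\|^2+\mathcal E$. With (10), this yields $(1-\ell^2)v^2\le\ell^2(\frac14-v^2)+O(\tau)+o(1)$, which is (iii). □

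**Remark 3.2** For $\sigma<1$, the proof of (ii) bounds the number of $\varepsilon$-jumps for *every* $\varepsilon>0$ in three cases. If $f=0$, or if the extragradient step is replaced by $w_n=z_n=Jx_n$, then all the triples are $0$-triples. If $T=S=I$, then $\|A'\|\le2\theta_N$. In each case $\|x_N-p_N\|\to0$ uniformly.

We turn to the lower bounds. We first describe a model recursion in $E$, and then show that (1) can reproduce it.

For a complex number or an operator $M$ of norm at most one, put
$$\Gamma(M)=(I-\ell M)^{-1}+\Big(\frac1{2b}-1\Big)I.$$
If $Y=(I-\ell M)^{-1}X$, then $\|Y-X\|\le\|Y\|$, so $\langle X,Y\rangle\ge\|X\|^2/2$. Hence $\langle\Gamma(M)X,X\rangle\ge\frac{1-b}{2b}\|X\|^2$.

For complex $z$ we have $\Gamma(z)=\frac{1+(2b-1)\ell z}{2b(1-\ell z)}$. Put
$$\Gamma_*=\sqrt{\Gamma(1)\Gamma(-1)},\qquad\Xi(z)=\frac{\Gamma_*}{\Gamma_*+\Gamma(z)}.$$
The Möbius map $\Xi$ has real coefficients, and $\Xi(\pm1)=(1\mp\rho)/2$ by (5). As $\psi$ runs from $0$ to $\pi$, the point $\Xi(e^{-i\psi})$ runs from left to right over the upper semicircle with center $1/2$ and radius $\rho/2$. It reaches the top at the angle $\psi_0$ where $|\Gamma(e^{-i\psi_0})|=\Gamma_*$. Since $|\Gamma(-i)|<1/(2b)<\Gamma_*$, we have $\psi_0<\pi/2$. Put $r=\sin\psi_0$.

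For $0\ne\zeta\in E_0$, identify the plane spanned by $e_0$ and $\zeta/\|\zeta\|$ with $\mathbb C$, these vectors corresponding to $1$ and $i$. On this plane $\Omega(\zeta)$ is multiplication by $-i\|\zeta\|$. It follows that
$$X^*(\zeta)=\Gamma_*\big(\Gamma_*I+\Gamma(M(\zeta))\big)^{-1}e_0$$
is a homeomorphism of the ball $\{\|\zeta\|\le r\}$ onto the hemisphere
$$\Sigma=\{X\in E:\|X-e_0/2\|=\rho/2,\ \langle X,e_0\rangle\le1/2\}.$$

Fix $\eta\in(0,1)$. From now on, $K$ and $c$ may depend on $\eta$. Take $\Phi$ from Lemma 2.7 with $\varrho=2/(1-\ell)$ and $\eta'=\eta(1-\ell)^2/2$. For large $N$, put
$$\delta^2=\frac{\mu_N}{\Gamma_*+3\eta},\qquad\Lambda=\delta^{-1/8},\qquad n_1=\lfloor N/2\rfloor.$$
Note that $N\delta^2\ge c$.

For $\|\zeta\|<1$, the equation $Y=X+\ell Z(Y,\zeta)$ has a unique solution $\mathcal Y(X,\zeta)$. It is smooth, and its norm is at most $\|X\|/(1-\ell)$. Define
$$V(X,\zeta)=\mathcal Y(X,\zeta)+\Big(\frac1{2b}-1+\eta\Big)X.$$
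For $\|X\|\le2$, $\|\zeta\|\le r$ and large $N$, Lemma 2.7 gives $V(X,\zeta)=GX$, where
$$G=\Gamma(\bar mI+\chi\Omega(\zeta))+\eta I,\quad\chi\ge\tfrac12,\quad\|G-\Gamma(M(\zeta))\|\le2\eta,\quad\|I-\delta^2G\|\le1.\tag{11}$$

We also need a coordinate that records time. Let $t_0=\eta$ and
$$t_{n+1}=t_n+\mu_n(\eta-t_n)-(1-\theta_n)\delta^2t_n.\tag{12}$$
Put $\pi_n=k\theta_n+(1-\theta_n)(1-\delta^2)\in(0,1)$. Then $0<t_n\le\eta$, and
$$\eta-t_{n+1}=\pi_n(\eta-t_n)+(1-\theta_n)\delta^2\eta,$$
$$t_n-t_{n+1}=\pi_n(t_{n-1}-t_n)+(\theta_{n-1}-\theta_n)\big(\delta^2t_{n-1}+(1-k)(\eta-t_{n-1})\big).$$
In particular, $t_n$ is strictly decreasing. On $[N/9,2N]$ we have $\pi_n\ge1-K\delta^2$ and $\theta_{n-1}-\theta_n\asymp\delta^2/N$. Iterate each identity over $\lfloor c\delta^{-2}\rfloor\le N/10$ steps. The first gives $\eta-t_n\ge c$ on $[2N/9,2N]$, and the second then gives
$$t_n-t_{n+1}\ge c/N\quad(N/3\le n\le2N),\qquad\text{and hence }t_N\ge c.\tag{13}$$

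The model has three inputs, which may depend on $N$. The first is a linear isometry $R$ of $E$ with $Re_0=e_0$ and $\|R-I\|\le b\eta\delta/3$. The second is a vector $\xi_*\in E_0$ with $\|\xi_*\|\le N^{-3}$. The third is a smooth function $g:E\times\mathbb R\to E_0$ such that

(G1) $\|g\|\le r$, $\|Dg\|\le K\Lambda$ and $\|D^2g\|\le K\Lambda^2$;

(G2) $g(RX,t)=Rg(X,t)$;

(G3) $g(0,0)=0$, and $g(X,t)=0$ whenever $X\in\mathbb Re_0$ and $t\ge t_{n_1+1}$.

The *model recursion* is given by $X_0=e_0$, $\zeta_n=g(X_n,t_n)$ and
$$X_{n+1}=X_n+\mu_n(e_0-X_n)-(1-\theta_n)\delta^2V(X_n,\zeta_n)+\mathbf 1_{\{n=n_1\}}\xi_*.\tag{14}$$
By (11), $\|X_n\|\le1+N^{-3}$. By (G3), $X_n\in\mathbb Re_0$ for $n\le n_1$.

Let $0<\tau\le1/8$, $(1-2\tau)N\le n\le N$ and $\|\zeta\|\le r$. Subtract $X^*(\zeta)$ from (14), and use (11) together with $\Gamma_*(e_0-X^*(\zeta))=\Gamma(M(\zeta))X^*(\zeta)$. For large $N$, this gives
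$$\|X_{n+1}-X^*(\zeta)\|\le(1-\mu_n)\|X_n-X^*(\zeta)\|+K_0\mu_n\big(\eta+\tau+\|\zeta_n-\zeta\|\big),\tag{15}$$
where $K_0$ is independent of $\eta$, $\tau$ and $N$.

**Lemma 3.3** *For all large $N$, there is an unconstrained normalized orbit in $\mathbb R^{3d}=E\times\mathbb R^{2d}$, with $\mathcal F=\{0\}$, such that*
$$x_n=\varsigma\,(R^nX_n,x_n'),\qquad\|x_n'\|\le2\eta\qquad(0\le n\le N),$$
*where $\varsigma\in[1/(1+\eta),1]$ does not depend on $n$.*

*Proof* Let $H=(E\times\mathbb R)\times E\times E_0$, and let $R$ act on each component except the real one. Define
$$\lambda F(X,t,Y,\zeta)=\Big(-\delta Y,\ 0,\ \delta X+\ell\delta Z\big(\tfrac Y\delta,\tfrac\zeta{\sqrt\delta}\big),\ \ell\delta^{3/2}W\big(\tfrac Y\delta,\tfrac\zeta{\sqrt\delta}\big)\Big).$$
This is the sum of a skew linear operator and a rescaling of $\Phi$ that preserves monotonicity. Its Lipschitz constant is at most $\ell L_0+O(\sqrt\delta)<\ell$, and $F(0)=0$.

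For $p=(X,t)$, put
$$Y(p)=\mathcal Y(X,g(p)),\qquad\mathbf V(p)=(V(X,g(p)),t),\qquad\iota(p)=\big(p,\delta Y(p),\sqrt\delta\,g(p)\big).$$
The mapping $\iota$ commutes with $R$, by (G2) and Lemma 2.7(c). For $x=\iota(p)$ with $\|X\|\le2$, the equation defining $\mathcal Y$ gives
$$w=x-\lambda Fx=\big(X+\delta^2Y(p),\ t,\ 0,\ \sqrt\delta\,(g(p)+O(\delta))\big).$$
By Lemma 2.7(b), the nonlinear part of $F$ vanishes at $w$. Thus the extragradient step sends $x$ to
$$z=x-\big(0,0,\delta X+\delta^3Y(p),0\big).\tag{16}$$

Set $p_n=(R^nX_n,t_n)$, $x_n=\iota(p_n)$ and $h(x)=kx+(1-k)x_0$. Let $z_n$ be given by (16), and *define*
$$y_n=\frac{x_{n+1}-\theta_nh(x_n)}{1-\theta_n}.$$
We adjoin an index $\infty$ at which $p,x,z,y$ are all zero. For a family indexed by $\{0,\dots,N,\infty\}$, we write $a_n=\mathcal L(\epsilon)$ if $\|a_n-a_m\|\le K\epsilon\|p_n-p_m\|$ for all $n,m$. We claim that
$$R^{-1}y_n=x_n-\big(\delta^2\mathbf V(p_n),0,0\big)+\mathcal L(\delta^{9/4}).\tag{17}$$

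The vector $\xi_*$ changes only $y_{n_1}$, and it does so by $O(N^{-3})$. By (13), this contributes $\mathcal L(N^{-2})$, which is $\mathcal L(\delta^4)$. Apart from this term, (12) and (14) give
$$R^{-1}y_n-x_n=\frac{\iota(p_n+\delta^2v_n)-\iota(p_n)-\mu_n(x_0-x_n)+k\theta_n(I-R^{-1})x_n}{1-\theta_n},\tag{18}$$
where $\delta^2v_n=\mu_n(p_0-p_n)-(1-\theta_n)\delta^2\mathbf V(p_n)$.

For $n<n_1$, we may replace $\theta_n$ by $\theta_{n_1}$, and $\mu_n$ by $\mu_{n_1}$, without changing (18). Indeed, before and after the replacement, all the points involved lie in $\mathbb Re_0\times[t_{n_1+1},\eta]$. On this set $\iota$ agrees with a linear mapping $\iota_0$, and $R$ acts trivially. So both expressions equal $-\delta^2\iota_0(\mathbf V(p_n))$. At the index $\infty$, formula (18) holds with the weight $0$.

After these replacements, the weights are $O(\delta^2)$, and they are $\mathcal L(\delta^2)$ by (13). Hence $v_n$ is bounded and $v_n=\mathcal L(\Lambda)$.

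The last term in the numerator of (18) is $\mathcal L(\delta^3)$. The remaining terms contribute exactly $-\delta^2\mathbf V(p_n)$ to the $p$-component. For $\varphi=Y$ or $\varphi=g$, the derivative bounds in (G1) give
$$\varphi(p_n+\delta^2v_n)-\varphi(p_n)=\mathcal L(\delta^2\Lambda^2).$$
The other two components are therefore $\mathcal L(\sqrt\delta\,\delta^2\Lambda^2)=\mathcal L(\delta^{9/4})$. This proves (17).

Let $\Delta$ denote the difference at two distinct indices, and write $\Delta p=(\Delta X,\Delta t)$. Then $\Delta p\ne0$, because $t_n$ is positive and strictly decreasing. Also $\|\Delta x\|=(1+o(1))\|\Delta p\|$, and $Y(p_n)$ and $\mathbf V(p_n)$ are $\mathcal L(\Lambda)$. By (16) and (17), uniformly over pairs,
$$\begin{aligned}\|\Delta z\|^2&=\|\Delta x\|^2-2\delta^2\langle\Delta Y,\Delta X\rangle+\delta^2\|\Delta X\|^2+o(\delta^2)\|\Delta p\|^2,\\ \|\Delta y\|^2&=\|\Delta x\|^2-2\delta^2\langle\Delta\mathbf V,\Delta p\rangle+o(\delta^2)\|\Delta p\|^2,\\ \|\Delta z-\Delta y\|&\le\delta\|\Delta X\|+\big(b\eta/3+o(1)\big)\delta\|\Delta p\|.\end{aligned}$$
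By the definition of $V$, the terms containing $\Delta Y$ cancel, and
$$\|\Delta z\|^2-\|\Delta y\|^2=\delta^2\Big(\frac{1-b}b\|\Delta X\|^2+2\eta\|\Delta X\|^2+2|\Delta t|^2\Big)+o(\delta^2)\|\Delta p\|^2.$$
It follows that
$$\|\Delta z\|^2-\|\Delta y\|^2-\frac{1-b}b\|\Delta z-\Delta y\|^2\ge(\eta-o(1))\delta^2\|\Delta p\|^2>0.$$

By (6), the mapping $z_n\mapsto(y_n-(1-b)z_n)/b$ is a strict contraction on a finite set, and it fixes $0$. Extend it to a strict contraction $T_0$ of $H$ by Lemma 2.1, and define $T,S$ by Lemma 2.3. Then $Qz_n=y_n$ and $\mathcal F=\{0\}$, so (1) generates $x_0,\dots,x_N$. Finally, $\|x_0\|^2=1+\eta^2+o(1)$, and scaling the problem by $\varsigma=1/\|x_0\|$ gives (4). □

We can now prove the main lower bound.

**Theorem 3.4** *Fix the parameters as in Section 1. The following bounds are realized by unconstrained normalized orbits in $\mathbb R^9$ with $\mathcal F=\{0\}$.*

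(i) *If $\sigma<1$ and $0<\varepsilon<\rho$, then $\mathcal N_\varepsilon(N)\ge cN^{1-\sigma/2}$ for all large $N$.*

(ii) *If $\sigma<1$ and $0<\tau\le1/8$, then $\liminf_N\mathcal D(N,\tau)\ge\rho/2-K\tau$, with $K$ independent of $\tau$.*

(iii) *If $\sigma=1$, there is $\varepsilon_0>0$ such that $\mathcal N_{\varepsilon_0}(N)\ge c\sqrt N$ for all large $N$.*

*Proof* Take $E=\mathbb R\times\mathbb C$ and $e_0=(1,0)$. Let $R$ rotate $\mathbb C$ through the angle $\omega=b\eta\delta/3$, and let $\xi_*=(0,N^{-3})$. Choose a smooth function $\phi$ on $[0,\infty)$ with $\min\{s,1\}\le\phi(s)\le1$ and $\phi(s)=s$ near $0$. Put
$$g((a,\xi),t)=\big(0,\ r\phi(\Lambda|\xi|)\,\xi/|\xi|\big),$$
with value $0$ at $\xi=0$. Conditions (G1)-(G3) hold.

We show by induction that $X_n=(a_n,s_n)$, with $a_n$ bounded away from zero and $s_n>0$, for $n_1<n\le N$. Writing $P_n=a_n+is_n$, we can express (14) in this range as
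$$P_{n+1}=P_n+\mu_n(1-P_n)-(1-\theta_n)\delta^2G_nP_n.$$
By (11), the complex numbers $G_n$ are bounded and satisfy
$$-\operatorname{Im}G_n\ge c\min\{\Lambda s_n,1\},\qquad|G_n|\le\Gamma_*+2\eta\ \text{ if }s_n\ge1/\Lambda.$$

Up to time $n_1$, the coefficient $G_n$ is a positive constant $G_0$. Since $\mu_n\ge\mu_N$, induction gives $a_{n_1+1}\ge\mu_N/(\mu_N+\delta^2G_0)\ge c$.

Choose $a_*>0$ sufficiently small, independently of $N$, and suppose that $a_*\le a_n\le2a_*$. Then
$$\delta^2|G_nP_n|\le(1-2a_*)\mu_N.$$
If $s_n\ge1/\Lambda$, this follows from $|P_n|\le1+N^{-3}$ and the choice of $\delta$. If $s_n<1/\Lambda$, it follows from $|P_n|\le3a_*$. In both cases $a_{n+1}\ge a_n$. Since every step is $O(\delta^2)$, the bound $a_n\ge a_*$ is preserved.

Taking imaginary parts now gives
$$s_{n+1}\ge s_n+\delta^2\big(c\min\{\Lambda s_n,1\}-Ks_n\big).\tag{19}$$
In particular $s_{n+1}>0$, which closes the induction.

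While $s_n\le1/\Lambda$, inequality (19) multiplies $s_n$ by at least $1+c\Lambda\delta^2$. Starting from $N^{-3}$, it therefore reaches $1/\Lambda$ within $O(\delta^{-2}\Lambda^{-1}\log N)=o(N)$ steps. After that, $s_n$ increases by at least $c\delta^2$ whenever it is below a fixed positive level. Since $N\delta^2\ge c$, there is $s_*>0$, independent of $N$, with
$$s_n\ge s_*\qquad(3N/4\le n\le N).$$

The orbit of Lemma 3.3 has the component $\varsigma s_ne^{i\omega n}$. It makes a half-turn every $\lceil\pi/\omega\rceil$ steps, and $N\omega\asymp N^{1-\sigma/2}$. With $\eta=1/2$ and $\varepsilon_0=s_*$, this proves (iii).

Now let $\sigma<1$. For $3N/4\le n\le N$, the control $\zeta_n=(0,r)$ is constant, and $X^*(\zeta_n)=(1/2,\rho/2)$. Since $N\mu_N\to\infty$, inequality (15) gives
$$|s_n-\rho/2|\le K_0(\eta+\tau)+o(1),\qquad n\in I(N,\tau).$$
If $\eta$ and $\tau$ are small enough, every half-turn in $I(N,\tau)$ is an $\varepsilon$-jump, which proves (i). The mean of $e^{i\omega n}$ over $I(N,\tau)$ tends to zero. Letting first $N\to\infty$ and then $\eta\to0$, we obtain (ii). □

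The circle in this proof can be replaced by any curve on $\Sigma$.

**Theorem 3.5** *Let $\sigma<1$, $d\ge2$ and $\varepsilon>0$, and let $\Theta:[0,1]\to\Sigma\subset\mathbb R^d$ be continuous. There is $\tau>0$ such that, for every large $N$, some unconstrained normalized orbit in $\mathbb R^{3d}$ satisfies*
$$\Big\|x_n-\Big(\Theta\Big(\frac{n-(1-\tau)N}{\tau N}\Big),0\Big)\Big\|\le\varepsilon,\qquad n\in I(N,\tau).$$

*Proof* Take $R=I$ and $\xi_*=0$. Over $N^{(1+\sigma)/2}$ consecutive steps in $[N/4,N]$, the weights in (12) vary by a factor $1+o(1)$, and their sum tends to infinity. Hence, uniformly on $[N/3,N]$,
$$t_n=\mathbf t(n/N)+o(1),\qquad\mathbf t(s)=\frac\eta{1+s^\sigma/(\Gamma_*+3\eta)}.$$

The function $\mathbf t$ is strictly decreasing. For $\tau\le1/8$, we can therefore choose a smooth $g=g(t)$, independent of $N$ and compactly supported in $(0,\mathbf t(3/4))$, such that $\|g\|\le r$ and
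$$\big\|X^*\big(g(\mathbf t(1-\tau+\tau s))\big)-\Theta(s)\big\|\le\eta,\qquad0\le s\le1.$$
Conditions (G1)-(G3) hold for large $N$.

For $m\in I(N,\tau)$, apply (15) with $\zeta=g(\mathbf t(m/N))$ over the $\lfloor N^{(1+\sigma)/2}\rfloor$ steps preceding $m$. There $\|\zeta_n-\zeta\|=o(1)$, so
$$\|X_m-X^*(\zeta)\|\le K_0(\eta+\tau)+o(1).$$
Choose $\eta$ and $\tau$ small, and apply Lemma 3.3. □

Theorems 3.1 and 3.4 have the following consequence.

**Corollary 3.6** *Let $\sigma<1$, and put*
$$\varepsilon_*=\inf\Big\{\varepsilon:\sup_N\mathcal N_\varepsilon(N)<\infty\Big\},\qquad\mathcal D_*=\limsup_{\tau\to0}\limsup_{N\to\infty}\mathcal D(N,\tau).$$
*Then*
$$\rho\le\varepsilon_*\le\frac\ell{\sqrt{1-\ell^2}},\qquad\sup_{\alpha,\beta,\gamma}\mathcal D_*=\frac\ell2,$$
*where the supremum is over the weights allowed in Theorem* 1.1(iii).

*Proof* The theorems give the first assertion and $\rho/2\le\mathcal D_*\le\ell/2$. As $\alpha\downarrow\kappa$ and $\beta\downarrow0$, we have $b\to1$, and hence $\rho\to\ell$. □

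We have not determined $\varepsilon_*$ or $\mathcal D_*$ exactly for fixed weights, and we make no claim about a threshold when $\sigma=1$.

The examples above depend on $N$. In infinite dimensions they can be combined into a single problem.

**Corollary 3.7** *Let $0<\sigma\le1$, and let $\Psi:(0,1]\to\mathbb N$ be nonincreasing. There is an unconstrained normalized orbit in a separable Hilbert space that makes at least $\Psi(\varepsilon)$ $\varepsilon$-jumps for every sufficiently small $\varepsilon$.*

*Proof* Fix a jump size $\varepsilon_0\le1$ covered by Theorem 3.4. For each $j\ge1$, take an example with at least $\Psi(2^{-j-1}\varepsilon_0)$ jumps of that size, and scale it by $2^{-j}$. All the operators $F,T,S$ vanish at $0$, and their constants are uniform. Their direct sums therefore satisfy the same hypotheses, and (4) holds because $\sum4^{-j}<1$. The $j$th component supplies the required jumps for $2^{-j-1}\varepsilon_0\le\varepsilon\le2^{-j}\varepsilon_0$. □

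In particular, a convergent orbit covered by Theorem 1.1 can have infinite $p$-variation for every finite $p$.

## 4 Application to multivalued mappings

In this section, we allow $T$ to be multivalued, with $T0=\{0\}$. The orbit still lies in the unit ball, so no jump exceeds $2$. Theorem 3.1(i) also remains true, since its proof uses $T$ only through $\|u_n\|\le\|z_n\|$.

We show that Theorem 3.1(ii) has no multivalued analogue below this trivial size. This is so even under the hypothesis of [6, Theorem 3.2] that
$$P_T(x)=\{y\in Tx:\|x-y\|=\operatorname{dist}(x,Tx)\}$$
is nonexpansive.

**Theorem 4.1** *Let $0<\sigma\le1$ and $0<\varepsilon<2$. Take $H=C=\mathbb C$, $f=0$, $S=I$, $h(x)=kx+1-k$ and $x_0=1$. For every large $N$, there is a nonexpansive mapping $T=P_T$, with at most two values at each point and with $\operatorname{Fix}T=\{0\}$ and $T0=\{0\}$, for which some orbit of* (1) *makes at least $cN^{1-\sigma/2}$ $\varepsilon$-jumps up to time $N$.*

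*Proof* Fix a small $\tau>0$, and put $\varphi=\tau\sqrt{\mu_N}$ and $Tx=\{e^{i\varphi}x,e^{-i\varphi}x\}$. Both values are equally far from $x$, so $T$ has the stated properties. The scheme becomes
$$x_{n+1}=\mu_n+(1-\mu_n)\varrho_nx_n,\qquad\varrho_n=1-\beta_n+\beta_ne^{\pm i\varphi},\qquad\beta_n=\frac{\beta(1-\theta_n)}{1-\mu_n},$$
and we may choose the sign at each step.

In a *holding* step, choose the sign so that $\operatorname{Im}\varrho_n\operatorname{Im}x_n\le0$. Then $|\varrho_nx_n-1|^2\le|x_n-1|^2+\varphi^2$, and for $n\le N$ we get
$$|x_{n+1}-1|^2-\tau^2\le(1-\mu_n)\big(|x_n-1|^2-\tau^2\big).$$
Holding from time $0$ thus keeps $|x_n-1|\le\tau$. From any point of the unit disc, $K/\mu_N$ holding steps restore $|x_n-1|\le2\tau$, where $K$ depends on $\tau$.

In a *turning* phase, start with $|x_n-1|\le2\tau$ at a time $n\ge N/2$, and choose the plus sign for $\lfloor\tau/\mu_N\rfloor$ steps. Each step rotates $x_n$ through an angle in $[\beta\varphi/2,\varphi]$, with an error $O(\mu_N)$. The accumulated error is $O(\tau)$. For small $\tau$, every half-turn is therefore an $\varepsilon$-jump, and the phase contains at least $c\mu_N^{-1/2}$ of them.

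Hold until time $\lceil N/2\rceil$, and then alternate turning and holding phases. Since $N\mu_N\ge c$, at least one turning phase ends by time $N$ when $\tau$ is small, and their number is at least $cN\mu_N$. This gives $cN\sqrt{\mu_N}\asymp N^{1-\sigma/2}$ jumps. □
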